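\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf An elementary proof of convergence rates for the moment-sum-of-squares volume hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy produces upper bounds, indexed by a degree $d$, on the volume of a compact basic semialgebraic set. Korda and Henrion showed that their error is $O(1/\log\log d)$, assuming a finite Gibbs phenomenon. We give a short proof of their theorem that does not need this assumption. It consists of writing down one feasible polynomial and estimating its integral. No Positivstellensatz, approximation theorem or semialgebraic geometry is used. The resulting rate is $O((\log d)^{-1/(2D)})$, where $D$ is the largest degree of the polynomials defining the set, and a small variation gives $O(d^{-1/(10D)})$.
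\end{abstract}

\section{Introduction}

Among the applications of the moment-sum-of-squares hierarchy \cite{l10} is the method of Henrion, Lasserre and Savorgnan \cite{hls09} for computing volumes by semidefinite programming. Its speed of convergence was first estimated by Korda and Henrion \cite{kh16}. This note gives an elementary proof of their estimate.

We start with the setting. Let $K \subset X$ be nonempty subsets of the closed unit Euclidean ball $B_n \subset \mathbb{R}^n$, each of the form
\[
S = \{x \in \mathbb{R}^n : g_i^S(x) \ge 0,\ i=1,\ldots,n_S\}, \qquad S \in \{K,X\},
\]
with $g_i^S \in \mathbb{R}[x]$. The volume of $K$ is the unknown, and $X$ is a simple set, such as a box or a ball, over which polynomials can be integrated. Put $g_0^S := 1$ and write $\Sigma[x]$ for the cone of sums of squares of polynomials. The truncated quadratic module of $S$ is the convex cone
\[
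Q_d(S) := \Big\{ \sum_{i=0}^{n_S} g_i^S s_i : s_i \in \Sigma[x],\ \deg(g_i^S s_i) \le 2\lfloor d/2 \rfloor \Big\}.
\]
Level $d$ of the hierarchy is the following problem over polynomials of degree at most $d$:
\begin{equation}\label{opt:sos}
\begin{array}{rccl}
v_d^\star & := & \inf\limits_{p \in \mathbb{R}[x]_d} & \displaystyle\int_X p \\
&& \mathrm{s.t.} & p-1 \in Q_d(K) \\
&&& p \in Q_d(X).
\end{array}
\end{equation}
All integrals are with respect to the Lebesgue measure. On $X$, a feasible $p$ lies above the indicator function $I_K$ of $K$, so $v_d^\star \ge \mathrm{vol}\:K$.

The main theorem of \cite{kh16} states that, for all $\varepsilon>0$, we have $v_d^\star - \mathrm{vol}\:K < \varepsilon$ as soon as
\begin{equation}\label{eq:kh}
d \ge c_2 \exp\big(A(\varepsilon)^{c_2}\big), \qquad
A(\varepsilon) := \frac{3c_3(\varepsilon)^2 (3rn)^{c_3(\varepsilon)} (2c_G\:\mathrm{vol}\:B_n + \varepsilon)}{\varepsilon}.
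\end{equation}
Here $c_3(\varepsilon) := \lceil 2c_1/\varepsilon \rceil$, $r := 1/\sup\{s>0 : [-s,s]^n \subset K\}$, and the positive constants $c_1$, $c_2$ depend only on $K$ and $X$. As in \cite{kh16}, dependence on a set includes dependence on its defining polynomials. The theorem is proved there under the assumptions that $0 \in \mathrm{int}\:K$, that both descriptions include the constraint $1-\|x\|_2^2 \ge 0$, and that the Gibbs phenomenon is finite. The last assumption means that some sequence of best $L_1$ polynomial approximations of $I_K$ from above is bounded on $X$ by a constant $c_G$.

The proof in \cite{kh16} first approximates $I_K$, by means of a multivariate one-sided approximation theorem and Weyl's tube formula. It then certifies the approximant with the effective Putinar Positivstellensatz of Nie and Schweighofer \cite{ns07}. Schlosser, Tacchi and Lazarev \cite{stl24} also approximate and then certify, using the Positivstellensatz of Baldi and Mourrain \cite{bm23}. They obtain the rate $O(d^{-1/(6nL)})$, where $L$ is a \L ojasiewicz exponent of the constraints. Degree bounds for Putinar's theorem have since been sharpened further \cite{hvz26,tb26}. When $K$ is the sublevel set of a single positive quasi-homogeneous polynomial, Henrion and Lasserre \cite{hl26} obtain faster rates by composing that polynomial with univariate ones.

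Our aim is to treat general $K$ with neither an approximation step nor a certification step. After scaling the constraints, we use the polynomial
\begin{equation}\label{eq:p}
p = \Big(1 + \frac{1}{N}\sum_{i=1}^{n_K} g_i^K (1-g_i^K)^{2k}\Big)^N, \qquad N = n_K\,4^k.
\end{equation}
The inner sum is due to Schweighofer \cite[Lemma 2.3]{s05}, see also \cite[Remark 12 and Lemma 13]{ns07}. In those works it is a penalty term in a proof of Putinar's theorem: it is small on $K$ and very negative away from $K$. The observation made here is that its exponential is therefore close to $I_K$, and that the polynomial (\ref{eq:p}), which lies below this exponential on $X$, is feasible by the binomial theorem.

\section{Convergence rate}

From now on we write $g_i := g_i^K$ and $m := n_K$. Neither $K$ nor $Q_d(K)$ changes if we multiply a constraint by a positive number, or delete a constant constraint (which is nonnegative since $K \ne \emptyset$). We may thus assume that $g_1,\ldots,g_m$ are nonconstant and that
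\[
|g_i| \le 1 \ \text{ on } X, \qquad i=1,\ldots,m.
\]
Since $K$ is bounded, $m \ge 1$. Let $D := \max_i \deg g_i$.

The first lemma turns an element of the quadratic module into a bound on $v_d^\star$.

\begin{lemma}\label{lem:exp}
Let $q \in Q_\ell(K)$ and let $N$ be a positive even integer such that $q \ge -N$ on $X$. Then
\[
v_d^\star \le \int_X e^{q} \qquad \text{for all } d \ge N\ell.
\]
\end{lemma}
\begin{proof}
The polynomial $p := (1+q/N)^N$ is a square of degree at most $N\ell \le 2\lfloor d/2\rfloor$, so $p \in Q_d(X)$. By the binomial theorem, $p-1$ is a positive combination of $q,q^2,\ldots,q^N$. Each of these powers is a square or $q$ times a square, and hence belongs to $Q_{N\ell}(K) \subset Q_d(K)$. Thus $p$ is feasible in (\ref{opt:sos}). On $X$ we have $0 \le 1+q/N \le e^{q/N}$, and therefore $p \le e^q$.
\end{proof}

The second lemma is a form of the classical fact that a polynomial is small only on a set of small measure, see e.g. \cite{cw01} for much finer results.

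\begin{lemma}\label{lem:int}
For every nonconstant $g \in \mathbb{R}[x]_D$ there is a constant $c_g$ such that
\[
\int_{B_n} e^{-k g^2} \le c_g\, k^{-1/(2D)} \qquad \text{for all } k \ge 1.
\]
\end{lemma}
\begin{proof}
Let $\delta := \deg g$. After a rotation, the homogeneous part of $g$ of degree $\delta$ takes a value $a \ne 0$ at $(1,0,\ldots,0)$. For fixed $x_2,\ldots,x_n$ we can then factor $g = a\prod_{j=1}^{\delta}(x_1-z_j)$ with $z_j \in \mathbb{C}$, so that $|g| \ge |a| \min_j |x_1 - \mathrm{Re}\,z_j|^{\delta}$. Hence
\[
\int_{\mathbb{R}} e^{-kg^2}dx_1
\le \sum_{j=1}^{\delta} \int_{\mathbb{R}} e^{-ka^2(x_1-\mathrm{Re}\,z_j)^{2\delta}}dx_1
= \delta\, k^{-1/(2\delta)} \int_{\mathbb{R}} e^{-a^2u^{2\delta}}du.
\]
The right-hand side does not depend on $x_2,\ldots,x_n$. Integrate these variables over $[-1,1]^{n-1}$ and use $\delta \le D$.
\end{proof}

These two lemmas are all we need for the main result.

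\begin{theorem}\label{thm:main}
There is a constant $c>0$, depending only on $K$ and $X$, such that for every integer $k \ge 1$
\begin{equation}\label{eq:main}
v_d^\star - \mathrm{vol}\:K \le c\,k^{-1/(2D)}
\end{equation}
whenever $d \ge mD\,16^k$.
\end{theorem}
\begin{proof}
Let $h(t) := t(1-t)^{2k}$. Bernoulli's inequality gives $k|t| \le (1+|t|)^{2k}$. It follows that $k\,h(t) \le (1-t^2)^{2k} \le 1$ on $[0,1]$, and that $h(t) = -|t|(1+|t|)^{2k} \le -kt^2$ on $[-1,0]$. In particular,
\begin{equation}\label{eq:h}
h(t) \le \frac1k \ \text{ on } [0,1], \qquad h(t) \le \frac1k - kt^2 \ \text{ on } [-1,0].
\end{equation}
Set $q := \sum_{i=1}^m h(g_i)$. Its $i$th term is $g_i$ times a square and has degree at most $(2k+1)D$, so $q \in Q_\ell(K)$ with $\ell := 4kD$. Since $h \ge -4^k$ on $[-1,1]$, we have $q \ge -N$ on $X$ with $N := m4^k$. Moreover $N\ell \le mD\,16^k \le d$, so Lemma~\ref{lem:exp} applies.

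By (\ref{eq:h}), we have $q \le m/k$ on $K$. At each point of $X \setminus K$ some $g_i$ is negative, and there $q \le m/k - kg_i^2$. Lemmas~\ref{lem:exp} and~\ref{lem:int} therefore give
\[
v_d^\star \le \int_X e^q
\le e^{m/k}\Big(\mathrm{vol}\:K + \sum_{i=1}^m \int_{B_n} e^{-kg_i^2}\Big)
\le e^{m/k}\,\mathrm{vol}\:K + e^m k^{-1/(2D)}\sum_{i=1}^m c_{g_i}.
\]
By convexity $e^{m/k} \le 1+e^m/k$, so (\ref{eq:main}) holds with $c := e^m(\mathrm{vol}\:K + \sum_{i=1}^m c_{g_i})$.
\end{proof}

The theorem of Korda and Henrion follows by comparing degrees. The interior point below serves only to define $r$, and $c_G$ can be any nonnegative number.

\begin{corollary}\label{cor:kh}
Let $0 \in \mathrm{int}\:K$. For every $c_1>0$ there is a constant $c_2$, depending only on $c_1$, $K$ and $X$, such that for all $\varepsilon>0$ and $c_G \ge 0$, condition (\ref{eq:kh}) implies $v_d^\star - \mathrm{vol}\:K < \varepsilon$.
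\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $k := \lfloor (c/\varepsilon)^{2D} \rfloor + 1$. Since $16<e^3$, the error is less than $\varepsilon$ whenever
\begin{equation}\label{eq:degree}
d \ge 16\,mD \exp\big(3(c/\varepsilon)^{2D}\big).
\end{equation}
From $K \subset B_n$ we get $r \ge 1$, and so $A(\varepsilon) \ge 3c_3(\varepsilon) \ge \max(3,c_1/\varepsilon)$. Choose $c_2 \ge 16\,mD$ such that $3^{c_2-2D} \ge 3(c/c_1)^{2D}$. Then
\[
A(\varepsilon)^{c_2} \ge 3^{c_2-2D}(c_1/\varepsilon)^{2D} \ge 3(c/\varepsilon)^{2D},
\]
so (\ref{eq:kh}) implies (\ref{eq:degree}).
\end{proof}

Since $3c_2>2D$, the sufficient degree (\ref{eq:degree}) is also $O\big(\exp[\varepsilon^{-3c_2}(3rn)^{2c_1/\varepsilon}]\big)$ as $\varepsilon \to 0$, which is the asymptotic form of the bound given in \cite{kh16}.

\begin{corollary}\label{cor:rate}
As $d \to \infty$, the error $v_d^\star - \mathrm{vol}\:K$ is $O\big((\log d)^{-1/(2D)}\big)$, and in particular $O(1/\log\log d)$.
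\end{corollary}
\begin{proof}
Take $k := \lfloor \log_{16}(d/(mD)) \rfloor$ in Theorem~\ref{thm:main}.
\end{proof}

This completes the proof of the result of \cite{kh16}. As a complement, we show that another choice of $h$ makes the rate polynomial. The idea of improving the univariate multiplier by approximation theory appears in \cite{bm23}, in the context of Putinar's theorem. Here Bernstein's probabilistic construction \cite{b12} is enough.

\begin{theorem}\label{thm:poly}
Inequality (\ref{eq:main}) also holds whenever $d \ge 8mDk^5$. Consequently $v_d^\star - \mathrm{vol}\:K = O\big(d^{-1/(10D)}\big)$.
\end{theorem}
\begin{proof}
For $t \in [-1,1]$, let $Y$ be the average of $k^3$ independent random variables taking the values $\pm1$ with probabilities $(1\pm t)/2$. It has mean $t$ and variance at most $k^{-3}$. The expectation $b(t) := \mathbb{E}\max(-Y,0)$ is a polynomial in $t$ of degree at most $k^3$, and $0 \le b \le 1$ on $[-1,1]$. Let $h(t) := k^2\,t\,b(t)^2$.

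For $t \in [0,1]$ we have $b(t) \le \mathbb{E}|Y-t| \le k^{-3/2}$, so $h(t) \le 1/k$. For $t \in [-1,0]$ we have $b(t) \ge \mathbb{E}(-Y) = |t|$, so $h(t) \le -k^2|t|^3 \le 1/k - kt^2$, where the last step is $z^2 \le 1+z^3$ with $z = k|t|$. Thus $h$ satisfies (\ref{eq:h}). It is $t$ times a square, its degree is at most $2k^3+1$, and $h \ge -k^2$ on $[-1,1]$. The proof of Theorem~\ref{thm:main} now applies with $\ell := 4k^3D$ and $N := 2mk^2$, for which $N\ell = 8mDk^5$. The rate follows by taking $k := \lfloor (d/(8mD))^{1/5} \rfloor$.
\end{proof}

\section{Concluding remarks}

An effective Positivstellensatz provides a certificate for every polynomial that is positive on $K$. To bound $v_d^\star$ we need only one good polynomial, and it can be built together with its certificate. This is why Theorems~\ref{thm:main} and~\ref{thm:poly} require no ball constraint, no interior point and no information on the boundary of $K$.

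Our feasible polynomials take values in $[0,e^{m/k}]$ on $X$, so their overshoot tends to zero. They need not be best approximations of $I_K$, so the finite Gibbs phenomenon conjectured in \cite{kh16} is bypassed and not proved. We have not tried to optimize the exponent in Theorem~\ref{thm:poly}. It is independent of the dimension, and it improves on that of \cite{stl24} when $5D<3nL$.

\end{document}
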